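# Exact Sign Inference in Additive Networks with Unknown Log-Concave Noise Is Π₂ᵖ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign propagation algorithm of Druzdzel and Henrion [1993] runs in polynomial time but may report an ambiguity where the model has a definite sign. We determine the cost of removing all such ambiguities in additive networks. In these, each node is a known integer combination of its parents plus independent integer noise, with a known finite range and an unknown log-concave distribution. Deciding whether a sign holds for all noise distributions is Π₂ᵖ-complete. The lower bound holds for two binary causes joined by a single evidential trail, with every finding an exact count of at most four causes. With three causes per finding, the general problem for such counting networks is coNP-complete, and with two it is polynomial. The lower bound also holds, with many trails, when every node is noisy and every coefficient is ±1. Both the upper and the lower bounds rest on an exact sign rule that mentions no probabilities.

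## Introduction

A qualitative conclusion is useful because it survives any choice of the missing numbers. One would like an inference procedure to find every conclusion of this kind, and to explain itself when none exists.

Qualitative Probabilistic Networks (QPNs) [Wellman, 1990] describe a belief network by signs. Druzdzel and Henrion [1993] obtain the influence of an evidence node *e* on a node *n* by multiplying signs along each evidential trail (an active trail that repeats no node) and adding the results. The sign across an observed common effect is its *product synergy*, which must hold for every distribution of the effect's other parents. They report that the answer is often the ambiguous sign '?'. They propose locating the conflicting paths and supplying just enough further detail to settle the conflict.

Later work repaired errors in the algorithm [van Kouwen *et al.*, 2009] and showed that influences between non-binary variables need not be symmetric [Carter, 2022]. The closest lower bound is that of de Campos and Cozman [2005], who prove NP^PP-hardness for networks that mix qualitative nodes with numerically specified ones. Prescribed probabilities bring with them the counting problems of ordinary probabilistic inference. That result leaves open the cost of reasoning when the form of each interaction is known but every source of randomness is unspecified.

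The main contribution of this paper is to find this cost when causes combine by addition. Counting disappears from the problem, but what remains is complete for Π₂ᵖ, the second level of the polynomial hierarchy. Hence no polynomial refinement of sign propagation is exact on these networks unless P = NP. Unless NP = coNP, neither a definite sign nor an ambiguity always has an explanation that can be checked in polynomial time. These bounds concern procedures that are told the additive form of the model.

Our sign rule uses minimal integer changes, which go back to Graver [1975] and entered statistics through Diaconis and Sturmfels [1998]. Granot and Veinott [1985] use minimal changes to determine how optimal network flows respond to their parameters. Efron's [1965] monotonicity theorem treats log-concave variables with one observed sum. Our proof conditions repeatedly on the sum of two independent copies. For binary variables this is the *folding* of van den Berg and Gandolfi [2013], which Gandolfi [2019] iterates. The reductions use the saturation technique of Eiter and Gottlob [1995].

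Below, $x$ and $y$ denote assignments to all nodes, and $x_v$ is the value of node $v$. A non-negative sequence $f$ is *log-concave* if its support is an interval and $f(k)^2\ge f(k-1)f(k+1)$ for all $k$. Uniform, binomial and Bernoulli distributions are examples. All variables are discrete, except in the section on Gaussian networks.

## Additive Networks

**Definition 1 (additive network)** *An* additive network *is a directed acyclic graph with an integer coefficient $b_{vu}$ on each arc $u\to v$ and a finite integer interval $I_v$ at each node. Its variables satisfy*

$$x_v=\sum_{u\to v}b_{vu}x_u+\varepsilon_v .$$

*A noise distribution is* admissible *if the $\varepsilon_v$ are independent and each has a log-concave distribution $f_v$ with support $I_v$.*

Some nodes have been observed at given values. Write $r_v(x)=x_v-\sum_u b_{vu}x_u$. A *scenario* is an integer assignment $x$ that has the observed values and satisfies $r_v(x)\in I_v$ for all $v$. The set $\Omega$ of scenarios is finite, and the posterior probability of $x\in\Omega$ is proportional to $\prod_v f_v(r_v(x))$.

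Fix two unobserved nodes $e$ and $n$. A value of $e$ is *possible* if it occurs in some scenario.

**Definition 2 (guaranteed sign)** *The sign $S^+(e,n)$ is* guaranteed *if, for every admissible noise distribution, all possible values $k<k'$ of $e$, and every $c$, the posterior satisfies*

$$\Pr(n\ge c\mid e=k')\ \ge\ \Pr(n\ge c\mid e=k).$$

*For $S^-(e,n)$ the inequality is reversed. The influence is* ambiguous *if neither sign is guaranteed. The* sign problem *asks whether a given sign is guaranteed.*

**Definition 3 (counting network)** *A* counting network *is an additive network with two layers. The* causes *are unobserved roots with $I_v=\{0,1\}$. Each* finding *is observed and equals the sum of its parents, with $I_v=\{0\}$.*

The only unknowns in a counting network are the prior probabilities of the causes, which range freely over $(0,1)$.

As an example, suppose that a meter shows exactly two of four valves $e,n,p,q$ to be open. Learning that $e$ is open makes $n$ less likely to be open, for any priors. Now add a fifth valve $v$ and two meters showing $p+v=1$ and $q+v=1$. Then $p=q$, hence $e=n$, and the influence becomes positive. The only evidential trail from $e$ to $n$ is the same in both networks. Product synergy must cover both cases, so it assigns '?' to the first meter, although each network has a definite sign.

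## An Exact Sign Rule

Call the linear functions $r_v(x)$, together with $r_*(x)=x_e$, the *features* of $x$.

**Definition 4 (adjacent scenarios)** *A scenario $x'$ lies* between *scenarios $x$ and $y$ if, for every feature $r_i$, the value $r_i(x')$ lies in the closed interval with endpoints $r_i(x)$ and $r_i(y)$. Two distinct scenarios are* adjacent *if no third scenario lies between them.*

If $x'$ lies between $x$ and $y$, then its reflection $x+y-x'$ is also a scenario between them. In a counting network, lying between $x$ and $y$ means agreeing with them wherever they agree.

**Lemma 1 (folding)** *Let $g:\Omega\to\mathbb R$, and suppose that*

$$\Delta(x,y)=(x_e-y_e)\,(g(x)-g(y))$$

*is non-negative for all adjacent $x,y$. For each feature let $h_i$ be a finitely supported log-concave sequence, with $h_v=0$ outside $I_v$. Put $\mu(x)=\prod_i h_i(r_i(x))$. Then*

$$\sum_{x,y\in\Omega}\mu(x)\mu(y)\Delta(x,y)\ \ge\ 0 .$$

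**Proof:** A *box* is the set of all integer assignments that have the observed values and satisfy $r_i(x)\in J_i$ for every feature, where the $J_i$ are intervals with $J_v\subseteq I_v$. A non-empty box $K$ is *symmetric* if $K=\sigma-K$ for some vector $\sigma$. This vector is unique, since it is twice the mean of $K$. For a symmetric box put

$$\Lambda(K)=\sum_{x\in K}\Delta(x,\sigma-x)=4\sum_{x\in K}\Big(x_e-\frac{\sigma_e}{2}\Big)g(x).$$

The mean of $x_e$ over $K$ is $\sigma_e/2$, so

$$\sum_{x,y\in K}\Delta(x,y)=2|K|\sum_{x\in K}\Big(x_e-\frac{\sigma_e}{2}\Big)g(x)=\frac{|K|}{2}\,\Lambda(K). \tag{1}$$

We first show that $\Lambda(K)\ge0$, by induction on $|K|$. If $|K|=1$, then $\Lambda(K)=0$. If $|K|=2$, its members are adjacent, because a box contains every scenario between two of its members. The claim then follows from (1).

Let $|K|\ge3$, and group the pairs on the left of (1) by their sum $\tau=x+y$. The pairs with sum $\tau$ are $(x,\tau-x)$ for $x$ in

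$$K_\tau=K\cap(\tau-K).$$

This set is a symmetric box, with intervals $J_i\cap(r_i(\tau)-J_i)$, and these pairs contribute $\Lambda(K_\tau)$. We have $K_\sigma=K$. For $\tau\ne\sigma$, uniqueness of $\sigma$ makes $K_\tau$ a proper subset of $K$. Thus (1) becomes

$$\Big(\frac{|K|}{2}-1\Big)\Lambda(K)=\sum_{\tau\in K+K,\ \tau\ne\sigma}\Lambda(K_\tau).$$

The right side is non-negative by induction and the factor on the left is positive. Hence $\Lambda(K)\ge 0$.

Now group the pairs in the statement of the lemma by their sum $\tau$. For fixed $\tau$,

$$\mu(x)\mu(\tau-x)=\prod_i H_i(r_i(x)),\qquad H_i(k)=h_i(k)\,h_i(r_i(\tau)-k).$$

Each $H_i$ is log-concave and invariant under $k\mapsto r_i(\tau)-k$. Its upper level sets are therefore intervals with the same symmetry, and $H_i$ is a non-negative combination of their indicators. Expanding the product writes $\mu(x)\mu(\tau-x)$ as a non-negative combination of indicators of boxes $K$ with $K=\tau-K$. Each non-empty one contributes $\Lambda(K)\ge0$. □

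**Theorem 1 (exact sign rule)** *In an additive network, $S^+(e,n)$ is guaranteed if and only if no adjacent scenarios $x,y$ have $x_e<y_e$ and $x_n>y_n$. Likewise, $S^-(e,n)$ is guaranteed if and only if no adjacent scenarios have $x_e<y_e$ and $x_n<y_n$.*

**Proof:** We treat $S^+$, as the other case is symmetric. Suppose that there is no such pair. Then the indicator $g$ of the event $n\ge c$ satisfies the hypothesis of Lemma 1. Let $k<k'$ be consecutive possible values of $e$. Take $h_v=f_v$, and let $h_*$ be the indicator of $[k,k']$. The sum in the lemma is then a positive multiple of

$$\Pr(n\ge c\mid e=k')-\Pr(n\ge c\mid e=k).$$

The inequality for non-consecutive values follows by transitivity.

Conversely, let $x,y$ be such a pair, and let $J_v$ be the interval with endpoints $r_v(x)$ and $r_v(y)$. For $0<\theta<1$, the distributions $f_v(k)\propto\theta^{\operatorname{dist}(k,J_v)}$ on $I_v$ are admissible. Condition on $e=x_e$ and let $\theta\to0$. The posterior concentrates on the scenarios that have this value of $e$ and have every $r_v$ in $J_v$. These lie between $x$ and $y$, so $x$ is the only one. In the same way, the posterior given $e=y_e$ concentrates on $y$. Hence $\Pr(n\ge x_n\mid e=x_e)\to1$, while $\Pr(n\ge x_n\mid e=y_e)\to0$. □

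Thus a sign that can fail at all can fail almost completely.

**Corollary 1 (upper bound)** *The sign problem for additive networks is in Π₂ᵖ, even when the coefficients, intervals and observed values are written in binary.*

**Proof:** A scenario is determined by its noise values through a triangular integer system with unit diagonal, so it has polynomial length. By Theorem 1, the sign is guaranteed exactly when for every pair of scenarios that violates it there exists a third scenario between them. □

## Lower Bounds for Counting Networks

It is convenient to describe a counting network by equations.

**Lemma 2 (encoding)** *Consider equations over 0/1 unknowns, each with coefficients ±1 and at most $d\ge2$ occurrences of unknowns. In polynomial time one can build a counting network with at most $d$ parents per finding and three children per cause, whose scenarios correspond bijectively to the solutions. The correspondence preserves betweenness. An unknown that occurs once, with coefficient +1, becomes a cause with one child.*

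**Proof:** Leave such unknowns as they are. Replace any other unknown $u$, having $m$ occurrences, by causes $u_1,\dots,u_{2m}$ with findings $u_j+u_{j+1}=1$. Identify $u$ with $u_1$. Write its $j$th occurrence as $u_{2j-1}$ if the term is $+u$, and as $u_{2j}-1$ if the term is $-u$. Each equation now fixes a sum of distinct causes. Every new cause is a copy or a complement of an unknown, so betweenness is unchanged. □

We reduce from the problem of deciding whether $\forall\alpha\,\exists\beta\;\psi(\alpha,\beta)$ is true, where $\psi$ is a conjunction of clauses on three distinct variables each. This problem is Π₂ᵖ-complete [Stockmeyer, 1976; Wrathall, 1976].

We may assume that $\psi$ is satisfiable for at least one $\alpha$. To arrange this, add the same new universal variable to every clause, and split each clause in two with a new existential variable. The truth of the quantified formula is unaffected.

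**Theorem 2 (a single trail)** *Deciding whether $S^-(e,n)$ is guaranteed is Π₂ᵖ-complete for counting networks with at most four parents per finding and three children per cause. This holds even when $e$ and $n$ have a common child and no other neighbors, and the influence is promised to be either guaranteed negative or ambiguous.*

**Proof:** Membership is Corollary 1. For hardness, we give equations over 0/1 unknowns and apply Lemma 2. The unknowns $e$ and $n$ occur only in

$$e+n+p+q=2. \tag{2}$$

Each variable of $\psi$ has two unknowns $u,\bar u$, one for each literal. For an existential variable impose

$$u+\bar u=p+q. \tag{3}$$

For a universal variable add four unknowns and impose

$$s_u+\bar s_u=p,\qquad t_u+\bar t_u=q,\qquad u=s_u+t_u,\qquad \bar u=\bar s_u+\bar t_u . \tag{4}$$

These imply (3). For each clause $l_1\vee l_2\vee l_3$ add unknowns $w,w',w''$ and impose

$$l_1+l_2=w+w',\qquad w+l_3=p+w''. \tag{5}$$

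Call $p$, $q$, the literals and the clause unknowns the *core*, and call $(p,q)$ the *mode*. Equations (3) and (5) have the following consequences.

- In mode $(0,0)$, the whole core is 0.
- In mode $(1,1)$, the whole core is 1.
- In mode $(1,0)$, the literals form a truth assignment, and (5) is solvable exactly when the clause is true.

For the last claim, if $l_1+l_2\ge1$, take $w=1$, $w'=l_1+l_2-1$ and $w''=l_3$. Otherwise $w=w'=0$, and the second equation is solvable exactly when $l_3=1$.

There is one scenario $x^0$ with $e=n=1$. It has mode $(0,0)$, and all its other unknowns are 0. The scenarios with $e=n=0$ have mode $(1,1)$. There is one, $y^\alpha$, for each assignment $\alpha$, given by

$$s_u=\bar t_u=\alpha_u,\qquad \bar s_u=t_u=1-\alpha_u .$$

By Theorem 1, $S^-(e,n)$ is guaranteed exactly when no $y^\alpha$ is adjacent to $x^0$.

No $y^{\alpha'}$ with $\alpha'\neq\alpha$ lies between $x^0$ and $y^\alpha$, since it has some $s_u$ or $\bar s_u$ equal to 1 where both of these have 0. A third scenario between them therefore has mode $(1,0)$ or $(0,1)$. By reflection we may take the mode to be $(1,0)$.

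In that mode $t_u=\bar t_u=0$. The core, $e$ and $n$ all differ between $x^0$ and $y^\alpha$, so betweenness requires only $s_u\le\alpha_u$ and $\bar s_u\le1-\alpha_u$. By (4), this says that $u=\alpha_u$ for every universal variable. A third scenario thus exists exactly when $\psi(\alpha,\cdot)$ is satisfiable. Hence $S^-(e,n)$ is guaranteed exactly when the quantified formula is true.

Finally, $\psi$ is satisfiable, so some scenario has mode $(1,0)$. Exchanging its values of $e$ and $n$ gives an adjacent scenario. Hence $S^+(e,n)$ is never guaranteed. □

The number four cannot be lowered unless the polynomial hierarchy collapses.

**Theorem 3 (fewer parents)** *For counting networks with at most three parents per finding, the sign problem is coNP-complete. With at most two, it is solvable in polynomial time.*

**Proof:** Let $D$ be the set of causes on which two distinct scenarios differ. A finding with at most three parents has either no parents in $D$ or exactly two, and these two change in opposite directions. Join each such pair by an edge. The scenarios between the two given ones are obtained by switching unions of connected components of this graph. The two are therefore adjacent exactly when the graph is connected. By Theorem 1, the sign problem is in coNP.

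For hardness we use one-in-three satisfiability without negations, which is NP-complete [Garey and Johnson, 1979]. Assume that every variable occurs in a clause. For each clause add an unknown $w$ and impose $l_1+l_2=w$ and $w+l_3=p$. With two more unknowns $a,a'$, impose $e=p+a$ and $n=p+a'$.

If $p=0$, all variable and clause unknowns vanish, and $(e,n)$ takes any of its four values. If the instance has no solution, these are the only scenarios. Then $e$ and $n$ are independent, and $S^-(e,n)$ is guaranteed.

Otherwise some scenario has $p=e=n=1$ and $a=a'=0$. No one-in-three solution properly contains another, so this scenario is adjacent to the zero scenario. Then $S^-(e,n)$ is not guaranteed.

With at most two parents, a finding either fixes its parents or makes them complementary. Consistency is checked by propagating these constraints. The causes left free fall into independent groups with two scenarios each, and within a group the sign is read from the parity of a path. □

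This proof also shows where reasoning by trails stops. With at most three parents, a path from $e$ to $n$ in the graph on $D$ is an evidential trail whose direction of change reverses at each finding. Every failure of a sign is then witnessed by a trail of the opposite sign. The valve example shows that this is false with four parents.

## Lower Bounds for Noisy Networks

Theorem 2 uses noise-free findings, whose values rule out most combinations of causes. The next construction rules out none, and its instances are specified by a signed graph with marked nodes.

**Theorem 4 (noisy nodes)** *Fix any finite integer interval $I\supseteq[-2,2]$. Deciding whether $S^+(e,n)$ is guaranteed is Π₂ᵖ-complete for additive networks in which the roots are binary, all other nodes have noise interval $I$ and at most four parents, all coefficients are ±1, and all observed values are 0.*

**Proof:** Use the core of Theorem 2 as roots, and let $m$ be its size. For each equation (3), now imposed on universal variables too, and for each equation (5), add an observed node equal to the left side minus the right side, plus noise. For each universal variable $u$, add a *selector* root $s_u$ and three observed nodes equal to noise plus

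$$u+s_u-p,\qquad u+s_u-p-q,\qquad s_u-p . \tag{6}$$

Let $e=p$. Let $n$ be the last of a chain of unobserved nodes, each of which adds or subtracts one root, arranged so that

$$n=(m-1)\,p-(\text{sum of the core})+(\text{noise of the chain}).$$

All the observed linear forms take values in $[-2,2]$. A scenario is therefore an arbitrary choice of the roots and of the chain noise. Adjacent scenarios that differ at $e$ have the same chain noise. Otherwise the roots of one with the chain noise of the other would be a third scenario between them.

Describe a pair with equal chain noise by its difference $z$ on the roots, which can be any vector with entries in $\{-1,0,1\}$. A *part* of $z$ is a vector $z'$, obtained by setting some entries of $z$ to zero, such that $\ell(z')$ lies between 0 and $\ell(z)$ for every observed form $\ell$. The pair is adjacent exactly when $z\neq0$ has no parts other than 0 and $z$. If $z'$ is a part, so is $z-z'$.

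When $z_p=1$, the value of $n$ decreases exactly when $z$ is 1 on the whole core. We need only consider such $z$. The forms from (3) and (5) vanish on $z$, so every part satisfies (3) and (5). On $z$, the forms (6) take the values $z_{s_u}$, $z_{s_u}-1$ and $z_{s_u}-1$.

If some $z_{s_u}=-1$, that entry alone is a part, and the pair is not adjacent. So assume that each $z_{s_u}$ is 0 or 1, and put $\alpha_u=1-z_{s_u}$.

A part $z'$ of mode $(0,0)$ vanishes on the core. It also vanishes on the selectors, because the third form in (6) forces $z'_{s_u}=z'_p$ when $z_{s_u}=1$. By complementation, the only part of mode $(1,1)$ is $z$. Hence a proper nonzero part exists exactly when a part of mode $(1,0)$ does. In that mode there are two cases for each universal variable.

- If $z_{s_u}=0$, the first form in (6) forces $z'_u=1$. The other two then take the values $0$ and $-1$, both in the required interval $[-1,0]$.
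- If $z_{s_u}=1$, the third form forces $z'_{s_u}=1$ and the second forces $z'_u=0$. The first then takes the value 0, in the required interval $[0,1]$.

So (6) amounts to $z'_u=\alpha_u$, and a proper nonzero part exists exactly when $\psi(\alpha,\cdot)$ is satisfiable. By Theorem 1, $S^+(e,n)$ is guaranteed exactly when the quantified formula is true. Membership is Corollary 1. □

## Linear Gaussian Networks

Druzdzel and Henrion also mention linear Gaussian models. Here the variables are real and the $\varepsilon_v$ are independent Gaussians with positive variances. For given variances the sign is that of a posterior covariance, which takes one matrix inversion to compute. Any hardness therefore comes from requiring the sign to hold for all variances.

**Theorem 5 (Gaussian noise)** *For linear Gaussian networks with known integer coefficients, deciding whether $S^+(e,n)$ holds for all noise variances is coNP-complete. Hardness holds with coefficients ±1 and at most two parents per node.*

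The criterion in the proof is classical least squares theory and corresponds to what Provan [1983] calls determinacy. Chandrasekaran *et al.* [1982] prove hardness for related questions about basic solutions. The point of this theorem is the restricted form of the network.

**Proof:** Let $U$ be the set of unobserved nodes. Let $A$ be the matrix whose rows are the forms $r_v$ restricted to $U$, and let $W$ be the diagonal matrix of inverse variances. The posterior covariance matrix is $(A^\top WA)^{-1}$.

For a set $T$ of $|U|-1$ rows, let $z(T)$ be the vector of their signed maximal minors. It is zero if the rows are dependent, and spans their kernel otherwise. The Cauchy–Binet formula gives

$$\det(A^\top WA)\,\operatorname{Cov}(e,n)=\sum_T z_e(T)\,z_n(T)\prod_{v\in T}W_{vv}.$$

Any one of these monomials can be made to dominate. The sign therefore holds for all variances exactly when $z_e(T)z_n(T)\ge0$ for all $T$, which is a coNP condition.

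For hardness we use exact cover of $3k$ elements by triples, which is NP-complete [Garey and Johnson, 1979]. Form a graph $H$ from a path of $2k-1$ vertices beginning at $e$. Join its last vertex to one vertex for each triple, and join each triple to vertices for its three elements. Give element vertices weight $-1$ and all others weight $+1$.

The vertices of $H$ are the roots of the network. Each edge $uv$ has an observed node equal to $x_u-x_v$ plus noise. A chain of unobserved nodes, ending in $n$, adds up the roots with their weights.

Suppose that $z_e(T)\ne0$. Then $T$ contains every row of the chain. Otherwise a change in the noise of an omitted chain node would give a nonzero kernel vector vanishing at $e$. The other rows of $T$ impose conditions $z_u=0$, or $z_u=z_v$ along edges of $H$. The kernel is one-dimensional, so up to scale $z(T)$ restricted to the roots is the indicator of a connected set $C$ containing $e$, and $z_n(T)$ is the weight of $C$. Every such $C$ arises: take the chain rows, a spanning tree of $C$, and the rows of the roots outside $C$.

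If $C$ has negative weight, it contains an element and hence the whole path. With $j$ triples, its weight is at least $2k-1+j-\min(3j,3k)$. The weight is thus negative exactly when $j=k$ and $C$ contains all $3k$ elements. So the sign can fail exactly when an exact cover exists. □

## Conclusions and Applications

In additive networks with log-concave noise, the sum of signs over evidential trails can be replaced by an exact rule: the sum of signs over adjacent scenarios. This rule can be handed to a solver for quantified Boolean formulas with one alternation, and it needs no probabilistic computation. Theorem 2 shows that, unless NP = coNP, the alternation is unavoidable even for explaining away across one finding.

The results also limit automatic explanation. In counting networks with at most three parents per finding, an ambiguity is certified by two connected sets of changing causes, together with their scenarios. With four parents, certificates checkable in polynomial time, whether for all definite signs or for all ambiguities, would imply NP = coNP.

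Two cases remain open here. We have not classified counting networks in which each cause has at most two children. Nor do we know whether Theorem 4 holds when $n$, like $e$, must be a root.

## References

Carter, J.S. 2022. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Chandrasekaran, R.; Kabadi, S.N.; and Murty, K.G. 1982. Some NP-complete problems in linear programming. *Operations Research Letters* 1(3):101–104.

de Campos, C.P., and Cozman, F.G. 2005. Belief updating and learning in semi-qualitative probabilistic networks. In *Proceedings of UAI-05*, 153–160.

Diaconis, P., and Sturmfels, B. 1998. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics* 26(1):363–397.

Druzdzel, M.J., and Henrion, M. 1993. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of AAAI-93*, 548–553.

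Efron, B. 1965. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36(1):272–279.

Eiter, T., and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15:289–323.

Gandolfi, A. 2019. FKG (and other inequalities) from (generalized and approximate) FK random cluster representation (and iterated folding). In *Sojourns in Probability Theory and Statistical Physics II*. Springer.

Garey, M.R., and Johnson, D.S. 1979. *Computers and Intractability*. San Francisco: Freeman.

Granot, F., and Veinott, A.F. 1985. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* 10(3):471–497.

Graver, J.E. 1975. On the foundations of linear and integer linear programming I. *Mathematical Programming* 9:207–226.

Provan, J.S. 1983. Determinacy in linear systems and networks. *SIAM Journal on Algebraic and Discrete Methods* 4(2):262–278.

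Stockmeyer, L.J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1):1–22.

van den Berg, J., and Gandolfi, A. 2013. BK-type inequalities and generalized random-cluster representations. *Probability Theory and Related Fields* 157:157–181.

van Kouwen, F.; Renooij, S.; and Schot, P. 2009. Inference in qualitative probabilistic networks revisited. *International Journal of Approximate Reasoning* 50(5):708–720.

Wellman, M.P. 1990. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44(3):257–303.

Wrathall, C. 1976. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3(1):23–33.
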